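\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calS}{\mathcal{S}}

\title{Committee Scoring Rules: A Dichotomy for Committee Enlargement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faliszewski, Skowron, Slinko, and Talmon proved that a committee scoring rule is committee-enlargement monotone exactly if it is separable. We strengthen this theorem to a dichotomy that involves only two committee sizes. Take $m$ candidates, sizes $k<\ell<m$, and a nonconstant committee scoring function for each size. Either both functions add up the same single-winner scores, up to positive affine transformations, or any two committees of these sizes that are not complements of each other are the unique winners of a single election. The exception for complements cannot be dropped. In consequence, a non-degenerate committee scoring rule is separable as soon as adding a seat never replaces the largest possible number of members. We also obtain a sharp quantitative form. For fixed $m$, under impartial culture with the number of voters tending to infinity, a non-degenerate committee scoring rule at distance $\Delta$ from the separable ones violates committee enlargement monotonicity with probability $\Theta(\Delta^2)$.
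\end{abstract}

\section{Introduction}

Committee scoring rules, introduced by Elkind et al.~\cite{EFSS}, elect the committees with the highest total score, where each voter's contribution depends on the positions of the committee members in his or her ranking. The class includes SNTV, Bloc, $k$-Borda, and the Chamberlin--Courant rule. Its simplest members are the \emph{separable} rules, which evaluate the candidates with one single-winner scoring function and take the best $k$ of them, whatever $k$ is.

Faliszewski et al.~\cite{FSST} characterized several subclasses of committee scoring rules by monotonicity axioms. One of their main theorems identifies the separable rules as those that are \emph{committee-enlargement monotone}, meaning that a winning committee can always be extended when a seat is added and trimmed when a seat is removed. Their proof is an induction that starts from committees of size one, so it uses the axiom for all smaller sizes. For a non-separable rule, the conclusion is that the axiom fails for some size in some election. This leaves room for rules that are nearly monotone. Such a rule might be monotone for the sizes we care about, or might drop only a few members when a seat is added, or might fail only in a vanishing fraction of elections. We determine to what extent each of these is possible.

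Our first, and main, result is a dichotomy (Theorem~\ref{thm:main}). Fix $m$ candidates, sizes $k<\ell<m$, and nonconstant committee scoring functions $f$ and $g$ for these sizes. If $f$ and $g$ come from the same separable rule, then their unique winners are nested. Otherwise, \emph{any} committees $W$ and $W'$ of sizes $k$ and $\ell$ win uniquely in a common election, provided that $W'$ is not the complement of $W$. The proviso matters only if $k+\ell=m$, and we show that it is needed whenever $k+\ell=m$ and $k\ge2$. Thus ruling out a single non-complementary pair of winners already forces separability at both sizes. In particular, the theorem of Faliszewski et al.\ remains true for non-degenerate rules under a far weaker axiom: the winners for consecutive sizes must share more members than counting alone forces them to (Corollary~\ref{cor:overlap}). For sizes $k$ and $k+1$ with $2k+1\le m$, this asks for one common member.

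Our second result concerns many sizes at once (Theorem~\ref{thm:many}). Suppose that $m$ is at least the sum of the sizes plus the largest size, and that the scoring functions are nonconstant. Then the unique winners can be pairwise disjoint exactly if no two of these functions come from the same separable rule. We also extend the two-size dichotomy to neutral and monotone scoring rules for weak orders, and so to approval ballots (Theorem~\ref{thm:ballots}).

Our third result says how often monotonicity fails (Theorem~\ref{thm:prob}). Let $\delta$ be the distance from $(f,g)$ to the pairs that come from a separable rule. Under impartial culture, as the number of voters grows, a given non-nested and non-complementary pair $(W,W')$ wins with limiting probability
\[
\Theta\big(\delta^{\,|W\triangle W'|-1}\big),
\]
where the constants depend only on $m$. Hence a non-degenerate committee scoring rule that violates committee enlargement monotonicity with limiting probability $\varepsilon$ is at distance $\Theta(\sqrt\varepsilon)$ from the separable rules (Corollary~\ref{cor:stable}).

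The proofs do not use induction on the committee size. We build elections that isolate one mixed difference of the scoring functions, and then use a parity argument to steer the winners for both sizes at once.

Section~\ref{sec:prelim} sets up the model and the basic tools. Section~\ref{sec:sizes} proves the dichotomy and its extensions, and Section~\ref{sec:random} treats random elections. Section~\ref{sec:related} reviews related work and Section~\ref{sec:concl} concludes. Two elementary lemmas are proved in the appendix.

\section{Multiwinner Elections and Committee Scoring Rules}\label{sec:prelim}

We write $[t]$ for $\{1,\dots,t\}$ and $[m]_k$ for the family of $k$-element subsets of $[m]$. Inner products and norms are Euclidean, and a vector or function is \emph{centered} if its values sum to zero.

\subsection{Preliminaries}

Throughout, $C$ is a fixed set of $m\ge3$ candidates, and committee sizes lie in $[m-1]$. A vote $v$ is a linear order on $C$, and an election is a nonempty finite list of votes. We write $\pos_v(c)$ for the position of candidate $c$ in $v$, with $1$ being the best, and $\pos_v(X)\in[m]_k$ for the set of positions of a size-$k$ committee $X$.

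A \emph{single-winner scoring function} is a nonincreasing $\gamma\colon[m]\to\R$. A \emph{committee scoring function} for size $k$ is a function $f\colon[m]_k\to\R$ that never decreases when a position is replaced by a better unoccupied one. (It is customary to require nonnegative values, which can be arranged by adding a constant.) The winners under $f$ are the size-$k$ committees $X$ that maximize the sum of $f(\pos_v(X))$ over the votes. Positive affine transformations of $f$ do not change the winners. A \emph{committee scoring rule} for $m$ candidates is given by functions $f_1,\dots,f_{m-1}$, one for each size. It is \emph{non-degenerate} if none of them is constant.

For $\gamma\in\R^m$ let $\gamma^{[k]}(I)=\sum_{i\in I}\gamma(i)$ for $I\in[m]_k$. We call functions of this form \emph{additive}; they define the weakly separable rules of Elkind et al.~\cite{EFSS}. Constant functions are additive, and so are all functions on $[m]_1$ and on $[m]_{m-1}$.

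\begin{definition}
Nonconstant committee scoring functions for distinct sizes are \emph{jointly separable} if there is one single-winner scoring function $\gamma$ such that the function for each size $k$ is a positive affine transformation of $\gamma^{[k]}$. A non-degenerate rule is \emph{separable} if $f_1,\dots,f_{m-1}$ are jointly separable.
\end{definition}

\begin{definition}[Elkind et al.~\cite{EFSS}]
A rule is \emph{committee-enlargement monotone} if, in every election and for every $k\in[m-2]$, each size-$k$ winner lies in some size-$(k+1)$ winner and each size-$(k+1)$ winner contains some size-$k$ winner.
\end{definition}

\begin{example}\label{ex:rules}
The $k$-Borda rule uses $\gamma^{[k]}$ with $\gamma(i)=m-i$, so it is separable. Bloc uses $f_k(I)=|I\cap[k]|$. These functions are additive, but no two of them are jointly separable. Chamberlin--Courant uses $f_k(I)=m-\min I$, which is not additive for $2\le k\le m-2$. Indeed, for a $(k-2)$-set $J\subseteq\{5,\dots,m\}$ we have
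\[
f_k(J\cup\{1,2\})-f_k(J\cup\{2,3\})-f_k(J\cup\{1,4\})+f_k(J\cup\{3,4\})=-1,
\]
whereas an additive function would give $0$.
\end{example}

\subsection{Basic Features of Committee Scoring Functions}

It is convenient to allow real multiplicities of votes. A \emph{weighting} $\xi$ assigns a real number to each of the $m!$ possible votes. For any $h\colon[m]_k\to\R$ and size-$k$ committee $X$, let
\[
S^h_\xi(X)=\sum_v\xi(v)\,h(\pos_v(X)).
\]

\begin{remark}\label{rem:round}
If one weighting makes some committees the unique winners for their respective sizes, then so does an election. Indeed, finitely many strict inequalities survive a small perturbation and a positive scaling, so we may take $\xi$ to be integral. Adding a large constant to $\xi$ makes it positive and, by symmetry, adds the same amount to all committees of a given size.
\end{remark}

A \emph{$d$-matching} in a set is a list of $d$ ordered pairs formed from $2d$ distinct elements of the set. Let $P=((p_1,q_1),\dots,(p_d,q_d))$ be a $d$-matching in $[m]$ and let $h\colon[m]_k\to\R$. For a set $J$ of $k-d$ positions not used by $P$, define the \emph{difference of order $d$}
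\[
\partial_Ph(J)=\sum_{T\subseteq[d]}(-1)^{|T|}\,h\big(J\cup\{q_s:s\in T\}\cup\{p_s:s\notin T\}\big).
\]
Such sets $J$ exist exactly if $d\le\min(k,m-k)$. In this case let $\widehat h(P)$ be the average of $\partial_Ph(J)$ over all $J$. Otherwise let $\widehat h(P)=0$. For $d=1$ we write $\widehat h(p,q)$. The next lemma collects standard facts about functions on $k$-element sets (see, e.g., Filmus~\cite{Filmus}).

\begin{lemma}\label{lem:basic}
For every $h\colon[m]_k\to\R$ there is a unique centered $\gamma_h\in\R^m$ such that $\widehat h(p,q)=\gamma_h(p)-\gamma_h(q)$ for all $p\ne q$. It depends linearly on $h$, and the following hold.
\begin{enumerate}[(a)]
\item If $\gamma,\eta\in\R^m$ are centered, then $\gamma_{\gamma^{[k]}}=\gamma$ and $\langle\gamma^{[k]},\eta^{[k]}\rangle=\binom{m-2}{k-1}\langle\gamma,\eta\rangle$. If $h$ is centered, then $h-\gamma_h^{[k]}$ is orthogonal to all additive functions.
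\item The function $h$ is additive if and only if $\widehat h(P)=0$ for all $d$-matchings $P$ with $d\ge2$.
\item If $f$ is a nonconstant committee scoring function, then $\gamma_f$ is nonincreasing and $\gamma_f(1)>\gamma_f(m)$. If $g$ is another such function, for any size, then $\langle\gamma_f,\gamma_g\rangle>0$.
\end{enumerate}
\end{lemma}

In particular, nonconstant committee scoring functions are jointly separable exactly if they are additive and their vectors $\gamma_f$ are positive multiples of one another.

For a set $X\subseteq C$ let $x_c=1$ if $c\in X$ and $x_c=0$ otherwise. For a $d$-matching $M=((c_1,e_1),\dots,(c_d,e_d))$ in $C$, define
\[
\chi_M(X)=\prod_{s=1}^d(x_{c_s}-x_{e_s}).
\]
For $L\in\R^C$ we write $L(X)=\sum_{c\in X}L(c)$, and $\one_X\in\R^C$ is the indicator vector of $X$. The following lemma supplies our elections. The essential point is that a single weighting serves all sizes and all functions.

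\begin{lemma}\label{lem:weights}
\begin{enumerate}[(a)]
\item For all $d$-matchings $P$ in $[m]$ and $M$ in $C$ there is a weighting $\xi$ such that $S^h_\xi=\widehat h(P)\,\chi_M$ for all $k$ and all $h\colon[m]_k\to\R$.
\item For every centered $y\in\R^m$ and every $L\in\R^C$ there is a weighting $\xi$ such that $S^h_\xi(X)-\langle\gamma_h,y\rangle L(X)$ does not depend on $X$, for all $k$ and all $h\colon[m]_k\to\R$.
\end{enumerate}
\end{lemma}

We often use part (b) with $y^*=(1,0,\dots,0,-1)$. By Lemma~\ref{lem:basic}(c), $\langle\gamma_f,y^*\rangle>0$ for every nonconstant committee scoring function $f$.

\section{Winning Committees of Different Sizes}\label{sec:sizes}

In this section we ask which committees of different sizes can win in the same election. We begin with two sizes, derive a characterization of separable rules, and then turn to many sizes and to other ballots.

\subsection{The Dichotomy for Two Sizes}

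Given functions $f$ and $g$ for sizes $k$ and $\ell$, we call a pair $(W,W')$ of committees of these sizes \emph{realizable} if in some election $W$ is the unique winner under $f$ and $W'$ is the unique winner under $g$.

\begin{theorem}\label{thm:main}
Let $1\le k<\ell<m$, and let $f$ and $g$ be nonconstant committee scoring functions for sizes $k$ and $\ell$.
\begin{enumerate}[(i)]
\item If $f$ and $g$ are jointly separable, then $(W,W')$ is realizable exactly if $W\subseteq W'$.
\item Otherwise, every pair $(W,W')$ with $W'\ne C\setminus W$ is realizable. If, in addition, $f$ and $g$ are both additive, then every pair is realizable.
\end{enumerate}
\end{theorem}

We need some notation for the proof. Given $W\not\subseteq W'$, put
\[
A=W\cap W',\qquad U=W\setminus W',\qquad U'=W'\setminus W,\qquad D=U\cup U',\qquad B=C\setminus(W\cup W').
\]
Let $u=|U|$ and $u'=|U'|$, so that $1\le u<u'$. Note that $A\cup B$ is empty exactly if $W'=C\setminus W$. A committee $X$ is \emph{confined} if $A\subseteq X\subseteq A\cup D$. A confined committee of size $k$ has $u$ members in $D$, and one of size $\ell$ has $u'$ members in $D$.

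The next lemma is the core of the paper. It does not assume that the functions are monotone, which will be important in Section~\ref{sec:random}.

\begin{lemma}\label{lem:key}
Let $k<\ell$ and $W\not\subseteq W'$. Let $h\colon[m]_k\to\R$ and $h'\colon[m]_\ell\to\R$ be such that no $\gamma\in\R^m$ makes both $h-\gamma^{[k]}$ and $h'-\gamma^{[\ell]}$ constant. Assume that $W'\neq C\setminus W$, or that $h$ and $h'$ are both additive. Then there are a weighting $\xi$ and $L\in\R^C$ such that, among the confined committees of the respective sizes, $W$ is the unique maximizer of $S^h_\xi+L$ and $W'$ is the unique maximizer of $S^{h'}_\xi+L$.
\end{lemma}

\begin{proof}
Let $\calS$ be the vector space of all pairs $(S^h_\xi+L,\,S^{h'}_\xi+L)$, with the two functions restricted to the confined committees of sizes $k$ and $\ell$. For $i\in[u]$, say that $(\lambda,\lambda')\in\R^2$ is \emph{available in degree $i$} if $(\lambda\chi_M,\lambda'\chi_M)\in\calS$ for every $i$-matching $M$ in $D$.

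\medskip\noindent\textbf{Step 1.} We show that for some $i\in[u]$ there is a pair available in degree $i$ with
\begin{equation}\label{eq:sign}
(\lambda,\lambda')\ne(0,0)\qquad\text{and}\qquad(-1)^i\lambda\lambda'\ge0 .
\end{equation}

Suppose first that $h$ and $h'$ are additive. By assumption $\gamma_h\ne\gamma_{h'}$, so $\widehat h(p,q)\ne\widehat{h'}(p,q)$ for some $p,q$. By Lemma~\ref{lem:weights}(a), the pair $(\widehat h(p,q),\widehat{h'}(p,q))$ is available in degree $1$. So is $(1,1)$, because for a $1$-matching $\chi_M$ has the form $L(\cdot)$. Subtracting, we get an available pair $(\lambda,0)$ with $\lambda\neq0$.

Otherwise $A\cup B\ne\emptyset$, and Lemma~\ref{lem:basic}(b) gives a $d$-matching $P$ with $d\ge2$ and $(a,a'):=(\widehat h(P),\widehat{h'}(P))\ne(0,0)$. By Lemma~\ref{lem:weights}(a),
\begin{equation}\label{eq:inS}
(a\chi_N,a'\chi_N)\in\calS\quad\text{for every $d$-matching $N$ in $C$.}
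\end{equation}
We consider three cases.

\begin{description}
\item[Case 1 ($d\le u$).] The pair $(a,a')$ is available in degree $d$. Fix $z\in A\cup B$. Let $M$ be a $(d-1)$-matching in $D$, and sum \eqref{eq:inS} over the matchings $N$ obtained by appending $(w,z)$ to $M$, where $w\in D$ is not used by $M$. If $\chi_M(X)\ne0$, then $X$ contains exactly one candidate from each pair of $M$. Hence, for confined $X$,
\[
\sum_w\chi_M(X)(x_w-x_z)=
\begin{cases}
\phantom{-}(|D\cap X|-d+1)\,\chi_M(X)&\text{if }z\in B,\\
-(|D\setminus X|-d+1)\,\chi_M(X)&\text{if }z\in A.
\end{cases}
\]
The numbers $|D\cap X|$ and $|D\setminus X|$ depend only on the size of $X$, and both are at least $u\ge d$. So $(ra,r'a')$ is available in degree $d-1$ for some $r,r'>0$. The degrees $d$ and $d-1$ have opposite parity, so one of our two pairs satisfies \eqref{eq:sign}.

\item[Case 2 ($d>u$ and $a\ne0$).] Since $a\neq0$, we have $d\le k=u+|A|$ and $d\le m-k=u'+|B|$. Let $M$ be a $u$-matching in $D$, and let $D_0$ be the set of the $u'-u\ge1$ members of $D$ that it does not use. By these bounds on $d$, we can extend $M$ to a $d$-matching $N$ with pairs $(z_s,w_s)$, $s\in[d-u]$, where $z_s\in A$, $w_s\in D_0\cup B$, and $w_1\in D_0$.

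Let $X$ be confined with $\chi_M(X)\ne0$. If $|X|=k$, then all $u$ members of $D\cap X$ are used by $M$. So $X$ avoids $D_0$ and every new factor equals $1$. If $|X|=\ell$, then all $u$ members of $D\setminus X$ are used by $M$. So $X\supseteq D_0$ and $x_{z_1}-x_{w_1}=0$. By \eqref{eq:inS}, the pair $(a,0)$ is available in degree $u$.

\item[Case 3 ($d>u$ and $a'\ne0$).] Now $d\le\ell=u'+|A|$ and $d\le m-\ell=u+|B|$. With $M$ and $D_0$ as before, append pairs $(w_s,z_s)$, $s\in[d-u]$, where $z_s\in B$, $w_s\in D_0\cup A$, and $w_1\in D_0$. Let $X$ be confined with $\chi_M(X)\neq 0$. If $|X|=\ell$, then every new factor equals $1$. If $|X|=k$, then $x_{w_1}-x_{z_1}=0$. So $(0,a')$ is available in degree $u$.
\end{description}

\noindent\textbf{Step 2.} Take $i$ and $(\lambda,\lambda')$ as in \eqref{eq:sign}. Negating the pair if needed, we may assume that $\lambda\ge0$ and $(-1)^i\lambda'\ge0$. Let $Z=\sum_M\chi_M$, where $M$ ranges over the $i$-matchings whose pairs all lie in $U\times U'$. Then $(\lambda Z,\lambda'Z)\in\calS$.

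Each term of $Z$ takes its largest possible value, $1$, on $U$. Let $X\subseteq D$ be any other set of size $u$. There is a candidate $c\in U\setminus X$ and, since $u'>u$, a candidate $e\in U'\setminus X$. A term that includes the pair $(c,e)$ vanishes on $X$, so $Z(X)<Z(U)$. Thus $W$ is the unique maximizer of $Z$ among the confined committees of size $k$. Further, $Z(D\setminus X)=(-1)^iZ(X)$ for all $X\subseteq D$. Hence $W'$ is the unique maximizer of $(-1)^iZ$ among the confined committees of size $\ell$.

If $\lambda$ and $\lambda'$ are both nonzero, we are done. If $\lambda'=0$, we add $\varepsilon\one_{W'}$ to both functions. This makes $W'$ the unique maximizer of the second one and, for small $\varepsilon>0$, keeps $W$ the unique maximizer of the first. If $\lambda=0$, we add $\varepsilon\one_W$ instead.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale $f$ and $g$ so that $\langle\gamma_f,y^*\rangle=\langle\gamma_g,y^*\rangle=1$. By Lemma~\ref{lem:weights}(b), for each $L\in\R^C$ some weighting gives every committee $X$ the score $L(X)$ under both functions, up to a constant depending on the size. Taking $L=\one_W+\one_{W'}$ and using Remark~\ref{rem:round}, we see that nested pairs are always realizable.

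Suppose that $f$ and $g$ are jointly separable through $\gamma$, and that a non-nested pair is realized. Take $c\in U$ and $e\in U'$. As $W$ wins uniquely, $c$ has a higher total $\gamma$-score than $e$. As $W'$ wins uniquely, the opposite holds. This contradiction proves (i).

Now suppose that $f$ and $g$ are not jointly separable and that $W\not\subseteq W'$. If $f-\gamma^{[k]}$ and $g-\gamma^{[\ell]}$ were both constant for some $\gamma$, then $f$ and $g$ would be additive with $\gamma_f=\gamma_g$, and so jointly separable. Thus, for the pairs listed in (ii), Lemma~\ref{lem:key} applies to $(f,g)$ and gives $\xi$ and $L$. Add to $\xi$ a weighting that produces $L+T(\one_A-\one_B)$ under both functions. For each of the two sizes, the maximizers of $\one_A-\one_B$ are exactly the confined committees. So for large $T$ the unique winners are $W$ and $W'$, and Remark~\ref{rem:round} completes the proof.
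\end{proof}

If $k+\ell=m$ and $k=1$, then both functions are additive and the theorem has no exception. For all other sizes with $k+\ell=m$, the exception is needed.

\begin{example}\label{ex:dual}
Let $2\le k<\ell=m-k$, let $f(I)=m-\min I$, and let $g(I)=m-f([m]\setminus I)$ for $I\in[m]_\ell$. Improving a position in $I$ worsens one in its complement, so $g$ is a nonconstant committee scoring function. By Example~\ref{ex:rules}, $f$ and $g$ are not jointly separable. Yet if $W$ has the unique highest score under $f$, then $C\setminus W$ has the unique lowest score under $g$. So $(W,C\setminus W)$ is not realizable.
\end{example}

\subsection{Minimal Overlap and Separable Rules}

Any two committees of sizes $k$ and $k+1$ share at least $\max(0,2k+1-m)$ members. We say that a rule \emph{avoids maximal turnover} if there is no election and no $k\in[m-2]$ for which the winners of sizes $k$ and $k+1$ are unique and share exactly this many members.

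\begin{corollary}\label{cor:overlap}
For a non-degenerate committee scoring rule, the following are equivalent: (a) it is separable; (b) it is committee-enlargement monotone; (c) it avoids maximal turnover.
\end{corollary}

\begin{proof}
A separable rule elects the candidates with the highest scores, so (a) implies (b). Nested committees share $k>\max(0,2k+1-m)$ members, so (b) implies (c).

Assume (c). If $2k+1\ne m$, then Theorem~\ref{thm:main} shows that $f_k$ and $f_{k+1}$ are jointly separable. Suppose that $2k+1=m$. Then $f_k$ and $f_{k+1}$ are additive. For $m=3$ this is automatic, and for $m\ge5$ it follows from the previous case, applied to the sizes $k-1,k$ and $k+1,k+2$. By the last part of Theorem~\ref{thm:main}(ii), they are again jointly separable. So all the functions are additive, and the vectors $\gamma_{f_k}$ are positive multiples of one another.
\end{proof}

The equivalence of (a) and (b) is the theorem of Faliszewski et al.~\cite{FSST}. Their theorem also covers degenerate rules, which are easy to handle. If exactly one of $f_k,f_{k+1}$ is constant, then any election with a unique winner under the other one violates (b). So a degenerate rule satisfies (b) only if all its functions are constant.

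\subsection{Many Committee Sizes}

For three sizes we can no longer prescribe arbitrary winners.

\begin{example}\label{ex:three}
Let $m\ge4$. Evaluate the candidates by their Plurality scores for size $1$, by their Borda scores for size $2$, and by the sum of these two scores for size $3$. No two of the resulting functions are jointly separable. If $\{a\}$ and $\{a,b\}$ win uniquely, then $a$ beats every other candidate $c\neq b$ under both scores. Hence $\{b,c,d\}$ cannot win.
\end{example}

With enough candidates, however, the winners for all the sizes can still be made pairwise disjoint.

\begin{theorem}\label{thm:many}
Let $K$ be a nonempty set of sizes with $m\ge\max K+\sum_{k\in K}k$. For $k\in K$, let $f_k$ be a nonconstant committee scoring function and $W_k$ a committee, both for size $k$, with the $W_k$ pairwise disjoint. There is an election in which each $W_k$ is the unique winner under $f_k$ if and only if no two of the functions $f_k$ are jointly separable.
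\end{theorem}

\begin{proof}
The condition is necessary by Theorem~\ref{thm:main}(i). Assume that it holds, and let $B$ be the set of candidates outside all the $W_k$, so that $|B|\ge\max K$. Let $d_k$ be the largest $d$ such that $\widehat{f_k}(P)\ne0$ for some $d$-matching $P$. Then $1\le d_k\le k$. Put $K_d=\{k\in K:d_k=d\}$. For each $d$ with $K_d\neq\emptyset$ we construct a weighting $\xi_d$ such that:
\begin{enumerate}[(1)]
\item if $d_k<d$, then $S^{f_k}_{\xi_d}=0$;
\item if $d_k=d$, then $W_k$ is the unique maximizer of $S^{f_k}_{\xi_d}$ among the committees that avoid $B$.
\end{enumerate}
This suffices. Let $\xi_*$ be given by Lemma~\ref{lem:weights}(b) for $y^*$ and $L=-\one_B$, and consider $T^m\xi_*+\sum_dT^d\xi_d$ for large $T$. For size $k$, the first term confines the winners to $C\setminus B$. The terms with $d>d_k$ contribute nothing, and the term with $d=d_k$ selects $W_k$ and outweighs the remaining ones. Remark~\ref{rem:round} then gives the election.

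Let $d=1$. The functions $f_k$ with $k\in K_1$ are additive, so the unit vectors $\eta_k=\gamma_{f_k}/\|\gamma_{f_k}\|$, $k\in K_1$, are pairwise distinct. Let $\xi_1$ be the sum over $j\in K_1$ of the weightings from Lemma~\ref{lem:weights}(b) for $y=\eta_j$ and $L=\one_{W_j}$. Up to a positive affine transformation, the score of $X$ under $f_k$ is $\sum_{j\in K_1}\langle\eta_k,\eta_j\rangle|X\cap W_j|$. Members of $W_k$ contribute $1$ each and all other candidates contribute less, so (2) holds. Condition (1) is vacuous.

Let $d\ge2$. A real vector space is not a finite union of proper subspaces. So there are reals $t_P$, indexed by the $d$-matchings in $[m]$, such that $a_k:=\sum_Pt_P\widehat{f_k}(P)$ is nonzero for all $k\in K_d$. If $d_k<d$, then $a_k=0$. By Lemma~\ref{lem:weights}(a), for each linear combination $Q$ of functions $\chi_M$ with $M$ a $d$-matching, some weighting gives the scores $a_kQ$ under every $f_k$. In particular, (1) holds for such a weighting.

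If $M$ pairs the members of a $d$-set $Y\subseteq C\setminus B$ with $d$ members of $B$, then on committees that avoid $B$ the function $\chi_M(X)$ is the indicator of $Y\subseteq X$. So we can arrange that, on these committees,
\[
Q(X)=\sum_{j\in K_d}\sgn(a_j)\,\omega_j\binom{|X\cap W_j|}{d},
\]
where the weights $\omega_j\in[1,1+2^{-m}]$ are strictly decreasing in $j$. Fix $k\in K_d$. We have $\sgn(a_k)Q(W_k)=\omega_k\binom kd$. Let $X\ne W_k$ have size $k$ and avoid $B$. If $X\subseteq W_j$ for some $j\in K_d$, then $j>k$ and $|Q(X)|=\omega_j\binom kd<\omega_k\binom kd$. Otherwise, some two members of $X$ do not lie in a common $W_j$ with $j\in K_d$. As $2\le d\le k$, some $d$-subset of $X$ contains both of them and is not counted in $Q(X)$. Thus
\[
|Q(X)|\le(1+2^{-m})\left(\binom kd-1\right)<\binom kd\le\omega_k\binom kd .
\]
This proves (2).
\end{proof}

For example, if $m\ge r(r+3)/2$, then the unique Chamberlin--Courant winners of sizes $1,\dots,r$ can be pairwise disjoint. The same holds for Bloc.

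\subsection{Weak Orders and Approval Ballots}

Let $\mathcal B$ be a set of weak orders on $C$ that is closed under renaming the candidates, such as the set of approval ballots or of truncated rankings. A \emph{ballot scoring function} for size $k$ gives a score $s(b,X)$ to each ballot $b\in\mathcal B$ and size-$k$ committee $X$. We require that $s$ is invariant under renaming the candidates, and that it does not decrease when a member of $X$ is replaced by a nonmember whom $b$ ranks at least as high. It is \emph{nontrivial} if some ballot gives different scores to two committees. Winners maximize the total score, as before.

\begin{theorem}\label{thm:ballots}
Let $s$ and $s'$ be nontrivial ballot scoring functions for sizes $k<\ell<m$. At least one of the following holds.
\begin{enumerate}[(i)]
\item There are candidate scores $\gamma(b,c)$ and numbers $a,a'>0$ such that $s(b,X)-a\sum_{c\in X}\gamma(b,c)$ and $s'(b,X')-a'\sum_{c\in X'}\gamma(b,c)$ depend only on $b$.
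\item Every pair $(W,W')$ with $W'\ne C\setminus W$ is realizable.
\end{enumerate}
\end{theorem}

\begin{proof}
The \emph{type} $\tau$ of a ballot is the list of sizes of its indifference classes, from the best to the worst. A linear order $v$ refines exactly one ballot $b$ of each type in $\mathcal B$. By invariance and monotonicity, $s(b,X)=f_\tau(\pos_v(X))$ and $s'(b,X')=g_\tau(\pos_v(X'))$ for some committee scoring functions $f_\tau,g_\tau$, possibly constant. So we may choose one weighting for each type and add up the scores. Remark~\ref{rem:round} still applies.

By nontriviality and Lemma~\ref{lem:basic}(c), we can rescale $s$ and $s'$ so that $\sum_\tau\langle\gamma_{f_\tau},y^*\rangle=\sum_\tau\langle\gamma_{g_\tau},y^*\rangle=1$. Using the weighting of Lemma~\ref{lem:weights}(b) for all the types, we can then produce any $L$ at both sizes, up to constants. If for every $\tau$ there is a $\gamma_\tau$ with $f_\tau-\gamma_\tau^{[k]}$ and $g_\tau-\gamma_\tau^{[\ell]}$ constant, then (i) holds. Otherwise we apply Lemma~\ref{lem:key} to a pair $(f_\tau,g_\tau)$ with no such $\gamma_\tau$, and obtain (ii) as in the proof of Theorem~\ref{thm:main}.
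\end{proof}

For instance, under Proportional Approval Voting a ballot that approves two candidates gives $0$, $1$, or $3/2$ points to a committee containing none, one, or both of them. This is not additive for $2\le k\le m-2$, so (ii) holds whenever $2\le k<\ell<m$.

\section{Committee Enlargement in Random Elections}\label{sec:random}

We now ask how frequent the elections of Theorem~\ref{thm:main} are. Under \emph{impartial culture}, $n$ votes are drawn independently and uniformly at random. Let $\pi(W,W')$ be the limit, as $n\to\infty$, of the probability that $W$ and $W'$ are the unique winners under nonconstant $f$ and $g$.

This limit exists and has a simple form. Let $\xi$ be a weighting with independent standard normal coordinates. By the central limit theorem, the centered and suitably scaled vector of vote counts converges in distribution to $\xi$ minus its average coordinate. Scaling and adding constants do not affect the winners. By Lemma~\ref{lem:weights}(b), the score difference of two distinct committees of the same size is a nonzero linear form in $\xi$, so ties have probability zero. Therefore
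\begin{equation}\label{eq:gauss}
\pi(W,W')=\Pr\big[W\text{ uniquely maximizes }S^f_\xi\text{ and }W'\text{ uniquely maximizes }S^g_\xi\big].
\end{equation}

For a nonconstant function $h$, let $\overline h$ be obtained by centering $h$ and scaling it to unit norm. We measure the distance from joint separability by
\[
\delta(f,g)=\min_\gamma\Big(\big\|\overline f-\overline{\gamma^{[k]}}\big\|+\big\|\overline g-\overline{\gamma^{[\ell]}}\big\|\Big),
\]
where $\gamma$ ranges over the nonconstant single-winner scoring functions. We may restrict $\gamma$ to centered unit vectors, so the minimum is attained. We have $\delta\le4$, and $\delta=0$ exactly if $f$ and $g$ are jointly separable. In this section, \emph{all constants hidden in $O$, $\Omega$, and $\Theta$ depend only on $m$}.

\begin{theorem}\label{thm:prob}
Let $1\le k<\ell<m$, let $f$ and $g$ be nonconstant committee scoring functions for these sizes, and let $\delta=\delta(f,g)$. Let $W\not\subseteq W'$ be committees of sizes $k$ and $\ell$, and put $s=|W\triangle W'|$. Then $\pi(W,W')=O(\delta^{s-1})$. If $W'\ne C\setminus W$ or $k=1$, then $\pi(W,W')=\Theta(\delta^{s-1})$.
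\end{theorem}

Intuitively, for small $\delta$ the pair can win only if the $s$ candidates in $D$ are nearly tied, which imposes $s-1$ constraints. The lower bound says that a near tie of the right shape suffices with constant probability, uniformly over all $f$ and $g$.

\begin{proof}
We use \eqref{eq:gauss} and the notation of Section~\ref{sec:sizes}, and we fix $w_0\in D$. For a centered unit vector $\gamma\in\R^m$, let $\Lambda(c)=\sum_v\xi(v)\gamma(\pos_v(c))$, so that $S^{\gamma^{[j]}}_\xi(X)=\Lambda(X)$ for each size $j$. Each $\Lambda(c)$ has variance $(m-1)!$, and distinct coordinates have covariance $-(m-2)!$. Add to all coordinates one further independent normal variable with mean zero and variance $(m-2)!$, and call the result $\widetilde\Lambda$. The coordinates of $\widetilde\Lambda$ are independent centered normal variables with variance $m(m-2)!$. Replacing $\Lambda$ by $\widetilde\Lambda$ does not change any comparison of equal-sized committees.

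\medskip\noindent\textbf{Upper bound.} Let $\gamma$ attain $\delta$. After positive affine transformations, $f=\gamma^{[k]}+h$ and $g=\gamma^{[\ell]}+h'$, where $\|h\|+\|h'\|=O(\delta)$. Suppose that $W$ and $W'$ win, and let $c\in U$ and $e\in U'$. Exchanging $c$ and $e$ improves neither $W$ nor $W'$, so $|\Lambda(c)-\Lambda(e)|=O(\delta\|\xi\|)$. Consequently,
\[
|\Lambda(w)-\Lambda(w_0)|=O(\delta\|\xi\|)\quad\text{for all }w\in D\setminus\{w_0\}.
\]
The covariance matrix of these $s-1$ linear forms is nonsingular and depends only on $m$ and $s$. Let $\Pi$ be the orthogonal projection onto the span of their coefficient vectors. We obtain $\|\Pi\xi\|\le t\|\xi\|$ for some $t=O(\delta)$.

If $t>1/2$, the claimed bound is trivial. Otherwise $\|\Pi\xi\|\le2t\|\xi-\Pi\xi\|$. The vector $\Pi\xi$ is standard normal in dimension $s-1$ and is independent of $\xi-\Pi\xi$. Conditioning on the latter, we bound the probability by $O(t^{s-1})\,\mathbb E\|\xi-\Pi\xi\|^{s-1}=O(\delta^{s-1})$.

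\medskip\noindent\textbf{Lower bound.} Now let $\gamma=\gamma_f/\|\gamma_f\|$. Center $f$ and $g$, and rescale them so that $\gamma_f=\gamma$ and $\langle\gamma_g,\gamma\rangle=1$. This is possible by Lemma~\ref{lem:basic}(c). Write
\[
f=\gamma^{[k]}+h,\qquad g=\gamma^{[\ell]}+h',\qquad\rho=\|h\|+\|h'\|.
\]
By Lemma~\ref{lem:basic}(a), $h$ is orthogonal to all additive functions, and $h'$ is centered and orthogonal to $\gamma^{[\ell]}$. We record three facts.

First, $\delta\le2\rho$. This follows from the inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$ and from $\|\gamma^{[k]}\|,\|\gamma^{[\ell]}\|\ge1$. So we may assume that $\rho>0$, and it suffices to prove that $\pi(W,W')=\Omega(\rho^{s-1})$.

Second, $\rho=O(1)$. The pairs $(\overline f,\overline g)$ range over a compact set, on which $\|\gamma_{\overline f}\|$ and $\langle\gamma_{\overline f},\gamma_{\overline g}\rangle$ are continuous and positive. Hence our rescaled $f$ and $g$ have norms $O(1)$.

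Third, $\widetilde\Lambda$ is independent of $(S^h_\xi,S^{h'}_\xi)$. These variables are jointly normal, and the covariance of $\Lambda(c)$ and $S^h_\xi(X)$ is
\[
\sum_v\gamma(\pos_v(c))\,h(\pos_v(X))=
\begin{cases}
(k-1)!\,(m-k)!\,\langle\gamma^{[k]},h\rangle&\text{if }c\in X,\\
-k!\,(m-k-1)!\,\langle\gamma^{[k]},h\rangle&\text{if }c\notin X.
\end{cases}
\]
This is zero, and the same computation applies to $h'$.

Let $\mathcal K$ be the compact set of pairs $(\theta,\theta')$ of functions on $[m]_k$ and $[m]_\ell$ such that $\|\theta\|+\|\theta'\|=1$, $\theta$ is orthogonal to all additive functions, and $\theta'$ is centered. Every such pair satisfies the assumptions of Lemma~\ref{lem:key}. Indeed, if $\theta-\eta^{[k]}$ and $\theta'-\eta^{[\ell]}$ were constant, then $\theta=0$, so $\eta$ would be constant and $\theta'=0$. Also, if $W'=C\setminus W$, then $k=1$ and $\ell=m-1$, so both functions are additive.

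Scale the $\xi_0$ and $L_0$ given by the lemma so that $W$ and $W'$ beat all other confined committees by more than $3$, under $S^\theta_{\xi_0}+L_0$ and $S^{\theta'}_{\xi_0}+L_0$, respectively. The same $\xi_0$ and $L_0$ work in a neighborhood of $(\theta,\theta')$. By compactness, and since there are finitely many choices of $W$ and $W'$, we can always take $\|\xi_0\|,\|L_0\|=O(1)$. Fix such $\xi_0$ and $L_0$ for $(\theta,\theta')=(h/\rho,h'/\rho)\in\mathcal K$.

Let $\mathcal E_1$ be the event that $|S^\theta_\xi-S^\theta_{\xi_0}|\le1/2$ and $|S^{\theta'}_\xi-S^{\theta'}_{\xi_0}|\le1/2$ on all committees. It contains a ball of radius $\Omega(1)$ around $\xi_0$, so $\Pr[\mathcal E_1]=\Omega(1)$. For a constant $T$ depending only on $m$, let $\mathcal E_2$ be the event that
\begin{align*}
&\widetilde\Lambda(w_0)\in[0,1],\qquad
\widetilde\Lambda(c)\in[T,T+1]\ \ (c\in A),\qquad
\widetilde\Lambda(c)\in[-T-1,-T]\ \ (c\in B),\\
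&\big|\widetilde\Lambda(w)-\widetilde\Lambda(w_0)-\rho\,(L_0(w)-L_0(w_0))\big|\le\frac{\rho}{2m}\qquad(w\in D\setminus\{w_0\}).
\end{align*}
These conditions describe a region of volume $(\rho/m)^{s-1}$ within distance $O(1)$ of the origin. So $\Pr[\mathcal E_2]=\Omega(\rho^{s-1})$, and by independence $\Pr[\mathcal E_1\cap\mathcal E_2]=\Omega(\rho^{s-1})$.

Suppose that both events occur. Up to a common constant, a size-$k$ committee $X$ has score $\widetilde\Lambda(X)+\rho S^\theta_\xi(X)$. The second term and the values $\widetilde\Lambda(w)$, $w\in D$, are $O(1)$, with bounds that do not depend on $T$. If $X$ is not confined, then one exchange, which brings in a member of $A$ or removes a member of $B$, raises its score by at least $T-O(1)$. So for large enough $T$ all winners are confined. For confined $X$, up to a common constant, the score differs from $\rho\,(S^\theta_{\xi_0}(X)+L_0(X))$ by at most $\rho/2+\rho/2$. The margin of $W$ exceeds $3\rho$, so $W$ wins uniquely. The same argument applies to $W'$.
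\end{proof}

For a non-degenerate rule, define its distance from the separable rules as
\[
\Delta=\min_\gamma\max_{k\in[m-1]}\big\|\overline{f_k}-\overline{\gamma^{[k]}}\big\|,
\]
where $\gamma$ again ranges over the nonconstant single-winner scoring functions.

\begin{corollary}\label{cor:stable}
Under impartial culture, as $n\to\infty$, the probability that an election violates committee enlargement monotonicity for a given non-degenerate committee scoring rule converges to a value that is $\Theta(\Delta^2)$.
\end{corollary}

\begin{proof}
As in \eqref{eq:gauss}, the limit exists and ties can be ignored. Let $\delta_k=\delta(f_k,f_{k+1})$ and $\delta^*=\max_k\delta_k$. Every non-nested pair of sizes $k$ and $k+1$ has $s\ge3$. Some pair has $s=3$, and such a pair is complementary only if $k=1$. By Theorem~\ref{thm:prob} and a union bound, the limit is $\Theta((\delta^*)^2)$.

Clearly $\delta^*\le2\Delta$. Conversely, let $\eta_k$ be a centered unit vector attaining $\delta_k$. By Lemma~\ref{lem:basic}(a), the map $\gamma\mapsto\overline{\gamma^{[k]}}$ preserves distances between centered unit vectors. Comparing both $\eta_{k-1}$ and $\eta_k$ with $f_k$, we get $\|\eta_{k-1}-\eta_k\|\le2\delta^*$. Taking $\gamma=\eta_1$ gives $\Delta\le2m\delta^*$.
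\end{proof}

Thus every non-degenerate committee scoring rule that is not separable fails the axiom in a positive limiting fraction of all elections.

\section{Related Work}\label{sec:related}

The closest work is that of Faliszewski et al.~\cite{FSST}, whose characterization of separable rules we strengthen. Adding the election with all possible votes, and adding many copies of a symmetric election to restrict the possible winners, are devices used in their proofs as well. Committee enlargement monotonicity was studied earlier by Barber\`a and Coelho~\cite{BC} and by Elkind et al.~\cite{EFSS}. Skowron et al.~\cite{SFS} characterized committee scoring rules themselves, in a model where the output is a ranking of the committees. Outside this class, Aziz et al.~\cite{ALPPR} combine the axiom with proportionality for solid coalitions. For approval ballots, Janson~\cite{Janson} and Dong and Lederer~\cite{DL} discuss the consequences of the axiom for Thiele rules and for weighted variants of Approval Voting.

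Drastic failures of the axiom were known for particular rules. Staring~\cite{Staring} found them for Bloc. Ratliff~\cite{Ratliff} showed that, under committee versions of the methods of Dodgson and Kemeny, winners of different sizes may be disjoint or overlap in any manner. Saari~\cite{Saari} proved that sufficiently different single-winner scoring functions can produce unrelated rankings on one profile, and Daugherty et al.~\cite{DEMO} extended this result using the representation theory of the symmetric group. The case of Theorem~\ref{thm:main} in which both functions are additive is essentially their result, and our use of weightings follows their approach. The new difficulty lies with non-additive functions. Their score vectors for two sizes may determine each other, as in Example~\ref{ex:dual}, so they cannot be prescribed independently. The polynomials $\chi_M$ are standard in the analysis of functions on $k$-element sets~\cite{Filmus}.

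Diss and Doghmi~\cite{DD} computed the likelihood of related committee paradoxes for four specific rules. Bredereck et al.~\cite{BFKNST} studied how many committee members can be replaced when one vote changes slightly and the size stays fixed.

\section{Conclusion}\label{sec:concl}

For two committee sizes and nonconstant scoring functions, there is nothing between nested winners and arbitrary winners, except possibly for complementary pairs. A rule that is close to separable is not protected from the worst failures of monotonicity. It only makes them rare, at a rate that we determined up to constants depending on $m$.

Several questions remain open. We did not classify the non-additive pairs of functions for which complementary committees are realizable. For three or more sizes, Example~\ref{ex:three} and Theorem~\ref{thm:many} leave open a full description of the realizable sequences of winners. Finally, our lower bound in Theorem~\ref{thm:prob} uses compactness, and it would be useful to know how its constant depends on the number of candidates.

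\begin{thebibliography}{99}
\bibitem{ALPPR} H. Aziz, P. Lederer, D. Peters, J. Peters, and A. Ritossa. Committee monotonicity and proportional representation for ranked preferences. arXiv:2406.19689.
\bibitem{BC} S. Barber\`a and D. Coelho. How to choose a non-controversial list with $k$ names. \emph{Social Choice and Welfare}, 31, 2008.
\bibitem{BFKNST} R. Bredereck, P. Faliszewski, A. Kaczmarczyk, R. Niedermeier, P. Skowron, and N. Talmon. Robustness among multiwinner voting rules. \emph{Artificial Intelligence}, 290, 2021.
\bibitem{DEMO} Z. Daugherty, A. Eustis, G. Minton, and M. Orrison. Voting, the symmetric group, and representation theory. \emph{American Mathematical Monthly}, 116, 2009. arXiv:0712.2837.
\bibitem{DD} M. Diss and A. Doghmi. Multi-winner scoring election methods: Condorcet consistency and paradoxes. \emph{Public Choice}, 169, 2016.
\bibitem{DL} C. Dong and P. Lederer. Refined characterizations of approval-based committee scoring rules. In \emph{Proceedings of AAAI}, 2024. arXiv:2312.08799.
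\bibitem{EFSS} E. Elkind, P. Faliszewski, P. Skowron, and A. Slinko. Properties of multiwinner voting rules. \emph{Social Choice and Welfare}, 48, 2017.
\bibitem{FSST} P. Faliszewski, P. Skowron, A. Slinko, and N. Talmon. Committee scoring rules: Axiomatic characterization and hierarchy. \emph{ACM Transactions on Economics and Computation}, 7, 2019. arXiv:1802.06483.
\bibitem{Filmus} Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. \emph{Electronic Journal of Combinatorics}, 23, 2016. arXiv:1406.0142.
\bibitem{Janson} S. Janson. Phragm\'en's and Thiele's election methods. arXiv:1611.08826.
\bibitem{Ratliff} T. Ratliff. Some startling inconsistencies when electing committees. \emph{Social Choice and Welfare}, 21, 2003.
\bibitem{Saari} D. Saari. The ultimate of chaos resulting from weighted voting systems. \emph{Advances in Applied Mathematics}, 5, 1984.
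\bibitem{SFS} P. Skowron, P. Faliszewski, and A. Slinko. Axiomatic characterization of committee scoring rules. \emph{Journal of Economic Theory}, 180, 2019. arXiv:1604.01529.
\bibitem{Staring} M. Staring. Two paradoxes of committee elections. \emph{Mathematics Magazine}, 59, 1986.
\end{thebibliography}

\appendix
\section{Appendix}

Here we prove the two lemmas from Section~\ref{sec:prelim}.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $N=\binom{m-2}{k-1}$, let $\mu$ be the mean of $h$, and set
\[
\gamma_h(p)=\frac1N\sum_{I\ni p}(h(I)-\mu).
\]
This vector is centered and linear in $h$. In $\gamma_h(p)-\gamma_h(q)$ the sets containing both $p$ and $q$ cancel, and what remains is $\widehat h(p,q)$. A centered vector is determined by its differences, which gives uniqueness.

(a) For centered $\gamma$ we have
\[
\sum_{I\ni p}\gamma^{[k]}(I)=\left(\binom{m-1}{k-1}-\binom{m-2}{k-2}\right)\gamma(p)=N\gamma(p).
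\]
This gives $\gamma_{\gamma^{[k]}}=\gamma$. Multiplying by $\eta(p)$ and summing over $p$ gives the formula for inner products. If $h$ is centered, then $h-\gamma_h^{[k]}$ sums to zero over the sets containing any given $p$, so it is orthogonal to all additive functions.

(b) All differences of order at least $2$ of an additive function vanish. For the converse, let $P$ be a $d$-matching and suppose that $J'$ arises from $J$ by replacing $p$ with $q$, where both sets avoid $P$. Then
\[
\partial_Ph(J)-\partial_Ph(J')=\partial_{P'}h(J\cap J'),
\]
where $P'$ is $P$ with $(p,q)$ appended. Any two admissible sets $J$ are connected by such replacements. So if all differences of order $d+1$ vanish, then $\partial_Ph(J)=\widehat h(P)$ for every $J$. There are no differences of order above $\min(k,m-k)$. By downward induction, all differences of order at least $2$ vanish, and then $h(J\cup\{p\})-h(J\cup\{q\})=\gamma_h(p)-\gamma_h(q)$ for all $p,q,J$. Hence $h-\gamma_h^{[k]}$ is constant, and $h$ is additive.

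(c) The number $\gamma_f(p)-\gamma_f(p+1)$ is the average of the nonnegative numbers $f(J\cup\{p\})-f(J\cup\{p+1\})$. If all these numbers were zero for all $p$, then $f$ would be invariant under adjacent transpositions of positions, and so constant. Thus $\gamma_f$ is nonincreasing and $\gamma_f(1)>\gamma_f(m)$. Finally,
\[
m\langle\gamma_f,\gamma_g\rangle=\sum_{p<q}(\gamma_f(p)-\gamma_f(q))(\gamma_g(p)-\gamma_g(q)),
\]
where all terms are nonnegative and the term for $(1,m)$ is positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
(a) Let $P=((p_s,q_s))_{s\in[d]}$ and $M=((c_s,e_s))_{s\in[d]}$. Suppose that a vote $v$ satisfies $\{\pos_v(c_s),\pos_v(e_s)\}=\{p_s,q_s\}$ for all $s$. Then we put $\xi(v)=(-1)^{t}/(m-2d)!$, where $t$ is the number of indices $s$ with $\pos_v(c_s)=q_s$. All other votes get weight zero.

If $X$ contains both or neither of $c_s$ and $e_s$ for some $s$, then swapping these two candidates preserves $\pos_v(X)$ and negates $\xi(v)$. So $S^h_\xi(X)=0=\chi_M(X)$. Otherwise, fix the positions of the candidates outside $M$, and let $J$ be the set of positions of those of them who belong to $X$. The $2^d$ corresponding votes together contribute $\chi_M(X)\,\partial_Ph(J)/(m-2d)!$. Among the $(m-2d)!$ placements of the candidates outside $M$, each admissible $J$ occurs equally often. Therefore $S^h_\xi(X)=\widehat h(P)\chi_M(X)$.

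(b) The expression $\langle\gamma_h,y\rangle L(X)$ is bilinear in $(y,L)$, so it suffices to consider spanning sets. For constant $L$ we take $\xi=0$. Suppose that $y$ equals $1$ at $p$, $-1$ at $q$, and $0$ elsewhere, and that $L=\one_{\{c\}}-\one_{\{e\}}$. Then the claim is part (a) for the $1$-matchings $((p,q))$ and $((c,e))$.
\end{proof}

\end{document}
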